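# Planning as Fast as the Best Primary Effects without Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A good selection of primary effects lowers the branching factor of backward search to some value $B$, at the price of plans up to $C$ times longer. A problem with an $L$-step solution is then solved within about $B^{CL}$ nodes. Earlier work sought this speedup by finding the selection. We show that finding it is both intractable and unnecessary. For fixed $C$ and fixed operator size, one planner, given no selection and no examples, finds a plan of at most $CL$ steps in time $((1+o(1))B^C)^L$ times a polynomial. The bound holds in the worst case and for every selection that the domain admits. A second planner matches the actual search effort of the best admissible selection, up to a polynomial and a factor independent of the domain size. For selections with cost increase 2, such a guarantee is impossible unless FPT = W[1].

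## 1 Introduction

### 1.1 Search Reduction with Primary Effects

A backward-chaining planner branches over the operators that achieve some part of its current goal. Marking certain effects as *primary*, and ignoring the others when choosing operators, removes branches. Fink and Yang [1993] made precise when this is safe: every solvable problem should remain solvable, at no more than $C$ times its optimal cost. They gave a learner that selects primary effects from examples, and later analyzed the tradeoff between a narrower search and a deeper one [Fink and Yang, 1997].

The purpose of a selection is fast planning. Their learner, however, has no guarantee of coming near the *best* selection, and a constant-factor loss in branching is an exponential loss in time. This leaves a basic question. If a domain admits a selection that makes search fast, can an automatic planner be as fast?

Related methods do not settle it. Haslum and Jonsson [2000] delete an operator when a fixed sequence of other operators implements it, whereas the replacement behind a side effect may depend on both the state and the goal. Learned search control is validated on a distribution or a set of training problems [Tadepalli and Natarajan, 1996], [Drexler *et al.*, 2026]. Running all selections in parallel, in the manner of Levin [1973], costs a factor exponential in the number of effects.

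The closest worst-case results are those of Bäckström *et al.* [2012]. Planning is W[1]-hard in the plan length, even for operators of bounded size. It becomes fixed-parameter tractable if each literal also has a bounded number of achievers. That condition must be visible in the operator descriptions. With primary effects, a literal may have any number of achievers, and the few that matter are unknown.

### 1.2 Overview of the Results

Suppose that there are $M$ operators of unit cost, each with at most $k$ preconditions and $k$ effects.

First, good selections cannot be found efficiently. Even when $M^\gamma$ primary effects preserve optimality, for a small constant $\gamma$, it is hard to find $M/2$ that preserve completeness (Theorem 1).

Second, they need not be found. This is the main result (Theorem 2). Suppose that some selection has cost increase at most $C$, and branching factor at most $B$ on the subgoals within $CL$ regression steps of the goal. Our randomized planner is told only $C$. It finds a plan at most $C$ times longer than optimal in time

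$$\Big((B+1)^{C/k}+2k(C+1)+1\Big)^{kL}$$

times a polynomial in the input size, $L$, and $M^C$. As $B$ grows, the displayed quantity is $((1+o(1))B^C)^L$. The theorem also covers unequal costs and arbitrary goal-dependent pruning rules.

Third, we compete with the search tree that a selection actually produces for the given goal (Theorem 3), and show where that comparison must stop (Theorem 4).

The main algorithm combines two known tools. One is iterative reweighting [Clarkson, 1995], [Brönnimann and Goodrich, 1995]. The other is local search in a Hamming ball [Schöning, 1999], [Dantsin *et al.*, 2002]. They apply because pruning needs to be safe only for states near the initial state. The required radius shrinks as the backward search deepens, so the expensive pruning decisions occur where the search has few nodes.

## 2 A Motivating Example

### 2.1 Planning Domain

A robot has to open doors. It can press a button if the power is on, or slide a door by hand if the power is off. It can also pry a door open with any of a thousand tools, dropping the tool afterwards. All costs are 1.

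| operator | preconditions | effects | primary effects |
|---|---|---|---|
| press$(d)$ | powered | open$(d)$ | open$(d)$ |
| slide$(d)$ | ¬powered | open$(d)$ | open$(d)$ |
| pry$(t,d)$ | holding$(t)$ | open$(d)$, ¬holding$(t)$ | ¬holding$(t)$ |
| take$(t)$ | none | holding$(t)$ | holding$(t)$ |

The selection in the last column reduces the choices for *open*$(d)$ from 1002 to 2. It preserves optimality. Whenever *pry* is used only to open a door, either *press* or *slide* would do.

### 2.2 The Selection Problem

No operator subsumes *pry*, and *pry* cannot be deleted. Its effect on the door may be ignored because two other operators *together* handle every state. In general these two cases become the terms of an arbitrary DNF formula, and an effect may be indispensable because of one state that is very hard to find.

A planner that solves one problem has an easier task. If it seeks a plan of $h$ steps for a subgoal, the last step is applied in a state that differs from the initial state in at most $k(h-1)$ variables. Exceptional states outside this neighborhood are irrelevant.

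## 3 Formalizing Search Reduction

### 3.1 Primary-Effect Restricted Search

A domain has $n$ Boolean variables and $M$ ground operators. A *subgoal* is a consistent set of literals, and a *state* is a subgoal that mentions every variable. A state $S$ *satisfies* $G$ if $G\subseteq S$. An operator $\alpha$ has a positive rational cost and subgoals $Pre(\alpha)$ and $Eff(\alpha)$, each of size at most $k$. For a fixed set of operator schemas, $k$ does not grow with the number of objects.

A problem consists of an initial state $S_0$ and a goal $G_0$. Let $Ball(r)$ be the set of states within Hamming distance $r$ of $S_0$. A state reached from $S_0$ in $t$ steps lies in $Ball(kt)$. We write $S_0[G]$ for the state obtained from $S_0$ by making the literals of $G$ true.

The *regression* of $G$ through $\alpha$ is

$$G/\alpha=(G\setminus Eff(\alpha))\cup Pre(\alpha).$$

It is defined when this set is consistent and no effect of $\alpha$ contradicts $G$. For a sequence $\pi$, we obtain $G/\pi$ by regressing through its operators from last to first. Two facts follow by induction on $|\pi|$.

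- **(R1)** The sequence $\pi$ is executable in $S$ and achieves $G$ if and only if $G/\pi$ is defined and satisfied by $S$.
- **(R2)** If $G/\pi$ is defined, then $\emptyset/\pi\subseteq G/\pi\subseteq G\cup(\emptyset/\pi)$ and $|\emptyset/\pi|\le k|\pi|$.

**Definition 1** *Given a selection of primary effects, the* restricted tree *of $G$ has root $G$. A node $H$ has a child $H/\alpha$ for every $\alpha$ such that $H/\alpha$ is defined and a primary effect of $\alpha$ belongs to $H$. A sequence is* justified *for $G$ if, read backward, it is a path from the root.*

The correct plans among these sequences are the primary-effect justified plans of Fink and Yang [1993].

**Definition 2** *A selection is* complete *if every solvable problem has a justified plan. It has* cost increase at most $C$, *where $C\ge1$, if for every plan $\Pi$ for any problem, that problem has a justified plan of cost at most $C\cdot\mathrm{cost}(\Pi)$. It is* admissible *if this holds with $C=1$.*

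With unit costs and branching factor $B$, searching the restricted tree to depth $CL$ takes up to $1+B+\dots+B^{CL}$ nodes. This is the bound that we wish to match.

### 3.2 A Covering Condition

Let $q=\lfloor C\,c_{\max}/c_{\min}\rfloor$, where $c_{\max}$ and $c_{\min}$ are the extreme operator costs. For unit costs and integer $C$, we have $q=C$. A *macro* is a sequence of at most $q$ operators, possibly empty. The number of macros is $m\le(M+1)^q$.

**Definition 3** *A* case *of a subgoal $G$ is a pair $(\alpha,S)$ such that $S$ satisfies $G/\alpha$. A macro $\mu$* covers *the case if $S$ satisfies $G/\mu$ and $\mathrm{cost}(\mu)\le C\cdot\mathrm{cost}(\alpha)$. The* covering number *$\tau(G)$ is the least $b\ge1$ such that some $b$ macros cover all cases of $G$.*

For example, $\tau(\{open(d)\})\le3$ in the door domain, using *press*, *slide*, and the empty macro. Every operator covers its own cases, so $\tau(G)\le M$ always holds.

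**Lemma 1** *If a selection has cost increase at most $C$, then every case of $G$ is covered by a macro justified for $G$. Hence $\tau(G)$ is at most the number of nodes of depth at most $q$ in the restricted tree of $G$.*

**Proof** For a case $(\alpha,S)$, the plan $(\alpha)$ achieves $G$ from $S$. So does some justified plan of cost at most $C\cdot\mathrm{cost}(\alpha)$, and that plan has at most $q$ operators. □

This is the only property of primary effects that our algorithms use.

### 3.3 Hardness of Finding a Selection

**Theorem 1** *For every $\gamma>0$ there is a $k$ such that, unless NP = RP, no randomized polynomial-time algorithm does the following. Given a unit-cost domain with operator size $k$ that has an admissible selection of at most $M^\gamma$ primary effects, it outputs, with probability at least $2/3$, a complete selection of at most $M/2$ primary effects. This holds even if every operator has one effect.*

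The proof follows the pattern of isolation and list decoding used by Sivakumar [1999]. It needs two published results.

- If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula with probability at least $1/2$, then NP = RP [Valiant and Vazirani, 1986].
- Suppose that a procedure predicts $r\cdot a$, for uniform $r\in\mathbb F_2^{\ell}$, with probability at least $1/2+\eta$. With $\mathrm{poly}(\ell,1/\eta)$ time and calls, one can compute a list that contains $a$ with probability at least $1/2$ [Goldreich and Levin, 1989].

**Proof** Fix $k\ge3$ with $k\gamma>1$. Let $\varphi$ be a formula in $\ell$ variables with unique solution $a$. Let $V=2^j$ be the least power of two that is at least $|\varphi|$. By padding, we may assume that $V$ is large.

For a matrix $W\in\mathbb F_2^{kj\times\ell}$, build a circuit that computes $\varphi(x)$ and $Wx$. Split $Wx$ into $k$ blocks of $j$ bits, and add a gate $z_{i,v}$ that is true exactly when block $i$ equals $v$. Encode correct evaluation with $\varphi(x)=1$ as a 3-CNF formula $\Psi$. It has $\sigma=O(V\log V)$ clauses and exactly one solution.

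The domain has the variables of $\Psi$ and one more variable, *open*, which is the only effect of every operator. Each clause gives an operator whose precondition is the negation of that clause. Each $y=(y_1,\dots,y_k)\in\mathbb F_2^{kj}$ gives an operator $\alpha_y$ with preconditions $z_{1,y_1},\dots,z_{k,y_k}$. Thus $M=V^k+\sigma$.

In a state that violates $\Psi$, some clause operator applies. In a state that satisfies $\Psi$, only $\alpha_{Wa}$ applies. Selecting the effects of the clause operators and of $\alpha_{Wa}$ is therefore admissible, and uses $\sigma+1\le M^\gamma$ primary effects. Moreover, every complete selection includes the effect of $\alpha_{Wa}$.

Run the supposed algorithm for a uniform $W$. Let $Y$ be the set of $y$ for which the effect of $\alpha_y$ is selected, with $Y=\emptyset$ if the selection is too large. Then $|Y|\le0.6V^k$, and $Wa\in Y$ with probability at least $2/3$.

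Write $1_Y(y)=\sum_u\hat Y(u)(-1)^{u\cdot y}$. Since $\hat Y(0)\le0.6$, some $u\ne0$ satisfies

$$\mathbb E\big[\hat Y(u)(-1)^{(W^{\top}u)\cdot a}\big]\ge\frac1{15V^k}.$$

Given a uniform $r$, draw $W$ uniformly subject to $W^{\top}u=r$, so that $W$ is uniform overall. Compute $Y$ and output a random bit $c$ with $\mathbb E[(-1)^c]=\hat Y(u)$. This bit equals $r\cdot a$ with probability at least $1/2+1/(30V^k)$. Trying every $u$ and applying the two cited results completes the proof. □

## 4 Automatically Reducing the Search

At each subgoal, our planner computes weights on the macros and then samples its branches according to them. The *share* of a case is the fraction of the total weight held by the macros that cover it. We want every case near $S_0$ to have a large share. The algorithm appears in Table 1.

Let $L\ge1$ bound the length of the plan to be matched, and put $s=k(q+1)$. For a guess $b\ge1$ of the covering number, define

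$$x=\lceil b^{1/k}\rceil+2s,\qquad \lambda(b)=x^k,\qquad \epsilon=\frac sx,\qquad \theta=\frac{1-\epsilon}{b},\qquad U(b)=\Big\lceil\frac{2b\ln m}{\epsilon^2}\Big\rceil .$$

A case is *light* if its share is less than $\theta$. Also put

$$\nu=\Big\lceil\ln\Big(2L\sum_{b\le M}(U(b)+1)\Big)\Big\rceil .$$

Since $2<1/\epsilon\le b+2$, the numbers $U(b)$ for $b\le M$ are polynomially bounded.

```
Walk(G, α, r)
1a. S := S₀[G/α];
2a. repeat r+1 times
3a.    if (α,S) is light then return (α,S);
4a.    draw μ by weight among the macros covering (α,S);
5a.    draw a literal uniformly from (G/μ) − (G/α); fail if none;
6a.    flip that literal in S;
7a. fail

Weigh(G, h)
1b. for b := 1, 2, ... do
2b.    give every macro weight 1;
3b.    repeat U(b)+1 times
4b.       for each α with G/α defined,
             run Walk(G, α, k(h−1)) independently ν·λ(b)^(h−1) times;
5b.       if every walk fails then return b and the weights;
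6b.       take one returned case and multiply the weights
             of the macros covering it by 1+ε

Search(G, h)
1c. if S₀ satisfies G then return the empty plan;
2c. if h = 0 then fail;
3c. (b, weights) := Weigh(G, h);
4c. repeat λ(b) times
5c.    draw a macro μ by weight;
6c.    if G/μ is defined and Search(G/μ, h−1) returns π
          then record π followed by μ;
7c. return the cheapest recorded plan; fail if none
```

Table 1: Planning algorithm

### 4.1 Finding a Light Case

The procedure *Walk* repeatedly disables one of the macros that cover its current state. The next lemma is a randomized relative of the approximation scheme of Kar *et al.* [2026] for minimizing violated constraints in a Hamming ball. We need its precise success probability.

**Lemma 2** *Suppose that a case $(\alpha,S^*)$ of $G$ has $S^*\in Ball(r)$ and share less than $(1-\epsilon)\theta$. Then Walk$(G,\alpha,r)$ returns a light case with probability at least $x^{-r}$.*

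**Proof** The walk never falsifies a literal of $G/\alpha$, so $(\alpha,S)$ is always a case. Since $S^*$ satisfies $G/\alpha$, the starting state is within distance $r$ of $S^*$.

Suppose that the current case is not light. The macros covering it hold at least a fraction $\theta$ of the weight, and those covering $(\alpha,S^*)$ hold less than $(1-\epsilon)\theta$. With probability at least $\epsilon$, the drawn macro $\mu$ therefore fails to cover $(\alpha,S^*)$. The cost condition is the same for both cases, so some literal of $G/\mu$ is true in $S$ and false in $S^*$. This literal is not in $G/\alpha$.

By (R2), every literal of $(G/\mu)\setminus(G/\alpha)$ lies in $\emptyset/\mu$ or in $G\cap Eff(\alpha)$. There are at most $kq+k=s$ such literals. Hence the flip moves $S$ closer to $S^*$ with probability at least $\epsilon/s=1/x$.

After at most $r$ such flips, the walk has either returned or reached $S^*$, where it returns. □

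### 4.2 Weighting the Macros

**Lemma 3** *Weigh$(G,h)$ always returns, with $b\le\tau(G)$. With probability at least $1-1/(2L)$, every case of $G$ whose state lies in $Ball(k(h-1))$ then has share at least $1/\lambda(b)$.*

**Proof** Suppose that the procedure reaches $b=\tau(G)$ and makes $u$ updates there. Each update concerns a light case, so it multiplies the total weight by at most $1+\epsilon\theta$. It also multiplies the weight of some member of a fixed $b$-macro cover by $1+\epsilon$. Therefore

$$(1+\epsilon)^{u/b}\le m\exp(u\epsilon\theta).$$

We have $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ and $\epsilon\theta=(\epsilon-\epsilon^2)/b$. It follows that $u\epsilon^2/(2b)\le\ln m$, so $u\le U(b)$. The procedure must return at this value of $b$.

Now consider one execution of line 4b. If some case in the ball has share less than $(1-\epsilon)\theta$, Lemma 2 shows that each walk for its operator succeeds with probability at least $x^{-k(h-1)}=\lambda(b)^{-(h-1)}$. All these walks fail with probability at most $\exp(-\nu)$.

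Line 4b is executed at most $\sum_{b\le M}(U(b)+1)$ times. By the union bound, with probability at least $1-1/(2L)$, every case in the ball ends with share at least

$$(1-\epsilon)\theta\ \ge\ \frac{1-2\epsilon}{b}\ =\ \frac{\lceil b^{1/k}\rceil}{xb}\ \ge\ \frac{1}{x\lceil b^{1/k}\rceil^{k-1}}\ \ge\ \frac1{\lambda(b)}.\qquad\square$$

## 5 Time Complexity and Plan Quality

The planner runs *Search*$(G_0,L)$ independently $\lceil(2L+2)\ln(1/\delta)\rceil$ times and keeps the cheapest plan. It is not given the number $\beta$ in the following theorem.

**Theorem 2** *Let $\beta$ be an integer such that $\tau(G_0/\pi)\le\beta$ whenever $G_0/\pi$ is defined and $|\pi|\le q(L-1)$.*

**[Quality]** *Every returned plan is correct. If $\Pi$ solves the problem with at most $L$ operators, then with probability at least $1-\delta$ the planner returns a plan of cost at most $C\cdot\mathrm{cost}(\Pi)$.*

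**[Time]** *The running time is at most*

$$\lambda(\beta)^L=\big(\lceil\beta^{1/k}\rceil+2k(q+1)\big)^{kL}$$

*times a polynomial in the input size, $m$, $L$, and $\log(1/\delta)$.*

**Proof** Correctness of returned plans follows from (R1).

For the quality bound, put $\eta=1/(2L)$ and $p_h=(1-\eta)^h/(h+1)$. We prove by induction on $h$ that, if $\Pi$ achieves $G$ from $S_0$ with at most $h$ operators, then *Search*$(G,h)$ returns a plan of cost at most $C\cdot\mathrm{cost}(\Pi)$ with probability at least $p_h$.

This is immediate when $S_0$ satisfies $G$, which includes the case $h=0$. Otherwise $\Pi$ consists of a plan $\Pi'$ leading to a state $S\in Ball(k(h-1))$, followed by an operator $\alpha$. The pair $(\alpha,S)$ is a case of $G$.

Condition on an outcome of *Weigh* for which the conclusion of Lemma 3 holds. Each drawn macro $\mu$ covers $(\alpha,S)$ with probability at least $1/\lambda(b)$. If it does, then $\Pi'$ achieves $G/\mu$. With probability at least $p_{h-1}$, the recursive call then returns a plan of cost at most $C\cdot\mathrm{cost}(\Pi')$. Appending $\mu$ adds at most $C\cdot\mathrm{cost}(\alpha)$.

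The $\lambda(b)$ trials are independent, so the overall probability of success is at least

$$(1-\eta)\big(1-\exp(-p_{h-1})\big)\ \ge\ (1-\eta)\frac{p_{h-1}}{1+p_{h-1}}\ \ge\ \frac{(1-\eta)^h}{h+1}.$$

This completes the induction. Since $p_L\ge1/(2L+2)$, the repetitions reduce the probability of failure to $\delta$.

For the time bound, write $\lambda=\lambda(\beta)$. By Lemma 3, every call of *Weigh* uses only values $b\le\beta$. There are therefore at most $\lambda^t$ calls of *Search* at recursion depth $t$. For $t<L$, each of them performs $\lambda^{L-t-1}$ times a polynomial number of walks, and draws at most $\lambda$ macros. Each walk and each draw takes polynomial time, as the weights have polynomially many bits. Thus every level of the recursion costs at most $\lambda^L$ times a polynomial. □

**Corollary** *Let costs be 1, let $C$ be an integer, and let $L$ be the optimal plan length. Suppose that some selection has cost increase at most $C$ and gives at most $B$ children to every subgoal $G_0/\pi$ with $|\pi|<CL$. Without knowing the selection, $B$, or $L$, one can find a plan of length at most $CL$, with probability at least $1-\delta$, in time*

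$$\Big((B+1)^{C/k}+2k(C+1)+1\Big)^{kL}\cdot\mathrm{poly}\big(n,(M+1)^C,L,\log(1/\delta)\big).$$

**Proof** By Lemma 1 we may take $\beta=(B+1)^C$. Run the planner with the bounds $1,2,\dots$ in turn. A plan returned for a bound $L'\le L$ has at most $CL'$ operators. □

The loss relative to $\beta^L$ disappears for wide searches. We have $\lambda(\beta)^L\le\beta^L\exp\big((2s+1)kL/\beta^{1/k}\big)$, which is at most $3\beta^L$ once $\beta\ge((2s+1)kL)^k$.

The corollary also gives a new tractable class. Suppose that a domain merely *admits* a selection with cost increase at most $C$ in which each literal is primary for at most $a$ operators. Then $B\le a(|G_0|+kCL)$. For fixed $C$, finding a plan within a factor $C$ of optimal is therefore randomized fixed-parameter tractable in $a$, $k$, $|G_0|$, and $L$.

Finally, Lemma 1 holds for any rule that assigns permitted operators to each subgoal and has cost increase at most $C$. The planner competes with all such rules, including those that have no short description.

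## 6 Matching the Actual Search Tree

The corollary uses the largest branching factor near the goal. A restricted tree may avoid the widest subgoals, or contain only a few wide nodes. We now compare against that tree itself. In this section, costs are 1 and $C$ is an integer.

### 6.1 A Deterministic Planner

Let $L\ge1$ be the optimal plan length. Define $d_0=0$ and $d_{t+1}=C(d_t+1)$, and put

$$d=d_L=C+C^2+\dots+C^L,\qquad w=|G_0|+kd.$$

For $C=1$ we have $d=L$.

**Theorem 3** *There is a deterministic planner, given only the problem and $C$, that finds a plan of length at most $d$ and has the following property. Take any selection with cost increase at most $C$. Suppose that the restricted tree of $G_0$, cut at depth $d$, contains $N$ distinct subgoals and has branching factor at most $B$. Then the running time is at most*

$$\min\big\{N\,w^{O(kd)},\ (B+1)^{CL}\,w^{O(kdL)}\big\}\cdot\mathrm{poly}\big(n,(M+1)^C\big).$$

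For $C=1$ the plan is optimal. In that case, restricted breadth-first search generates at least $N/(M+1)$ subgoals, even with duplicate detection. Our time is thus linear in the actual effort of the best admissible selection, up to a polynomial and the factor $(|G_0|+kL)^{O(kL)}$.

We use a deterministic form of local search, as in [Dantsin *et al.*, 2002]. A state is *between* $T$ and $S^*$ if it agrees with them wherever they agree with each other. Such a state satisfies every subgoal that both of them satisfy.

**Lemma 4** *Let $F$ be a partial function that assigns to a state $S$ a subgoal $F(S)\subseteq S$ of size at most $w$. A move from $S$ flips one literal of $F(S)$. Let $X$ be the set of states reachable from $T$ in at most $r$ moves. Then $|X|\le(w+1)^r$. For every $S^*$ within distance $r$ of $T$, some $S\in X$ between $T$ and $S^*$ has either $F(S)$ undefined or $F(S)\subseteq S^*$.*

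**Proof** The size bound is immediate. Start at $T$. While $F(S)$ is defined and contains a literal false in $S^*$, flip that literal. Each move stays between $T$ and $S^*$ and comes closer to $S^*$, so there are at most $r$ moves. □

**Proof of Theorem 3** We describe the planner for known $L$. Otherwise it tries $L=1,2,\dots$, and the bounds are monotone in $L$.

The planner stores subgoals $G_0/\pi$, together with $\pi$, where $|\pi|\le d$. Each has at most $w$ literals. A family of subgoals *reaches* a state if the state satisfies one of its members. The *anchor* of a subgoal $G$ is $G\setminus S_0$. Put $R=2kd$.

**Thinning** This operation computes a representative subfamily in the sense of Monien [1985]. Group a family by anchors. For the group with anchor $A$, apply Lemma 4 with $T=S_0[A]$ and $r=R$. Let $F(S)$ be a member of the group satisfied by $S$, if there is one. Keep only the members $F(S)$ with $S\in X$.

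At most $(w+1)^R$ members remain in each group, and the family reaches the same states of $Ball(R)$. Indeed, suppose that $S^*\in Ball(R)$ satisfies a member. Then $T$ satisfies that member and is within distance $R$ of $S^*$. So $F$ is defined on all states between them, and Lemma 4 gives a kept member satisfied by $S^*$.

**Testing** Given a thinned family, a subgoal $H$, and $r\le kL$, we can find an unreached state of $Ball(r)$ satisfying $H$ whenever one exists. Apply Lemma 4 with $T=S_0[H]$. For a reached state $S\in Ball(r)$, let $F(S)$ be a member that it satisfies. Leave $F$ undefined elsewhere.

If $S^*$ is a state of the required kind, the lemma gives $S\in X$ between $T$ and $S^*$. This state satisfies $H$ and lies in $Ball(r)$. Since $F(S)\subseteq S^*$ is impossible, $S$ is unreached.

A state of $Ball(kL)$ contains at most $2^{kL}$ anchors. With the groups stored in a dictionary, a test therefore costs $w^{O(kd)}\mathrm{poly}(n)$, whatever the size of the family.

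**The algorithm** Start with $\mathcal F_0=\{G_0\}$. For $t=0,\dots,L-1$, build $\mathcal F_{t+1}$ from the empty family. Consider each $G\in\mathcal F_t$, with stored plan $\pi$, and each $\alpha$ with $G/\alpha$ defined. While some $S\in Ball(k(L-t-1))$ satisfies $G/\alpha$ and is not reached by $\mathcal F_{t+1}$, perform the following *round*.

1. Let $Z$ consist of the literals false in $S_0$ that belong to $S$ or are effects of an operator in $(\alpha,\pi)$. Call $\mu$ a *$Z$-macro* if $\emptyset/\mu$ is defined and its anchor is contained in $Z$.
2. Start with the family $\{G_0\}$. Repeat $|\pi|+1$ times: replace the family by all defined regressions of its members through $Z$-macros, and thin it.
3. Add the result to $\mathcal F_{t+1}$ and thin the affected groups.

By induction, the new stored plans have length at most $C(d_t+1)=d_{t+1}$. We have $|Z|\le R$. The anchor of $G_0$ is contained in $Z$, because $(\alpha,\pi)$ achieves $G_0$ from $S$. By (R2), all anchors in step 2 are then contained in $Z$. Hence a round adds at most $2^R(w+1)^R$ subgoals, and takes $w^{O(kd)}$ times polynomial time.

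Each round has the following property.

> $(*)$ If $H$ is the regression of $G_0$ through $|\pi|+1$ $Z$-macros, then after the round $\mathcal F_{t+1}$ reaches every state of $Ball(kL)$ that satisfies $H$.

To see this, execute the macros from such a state. All resulting states lie in $Ball(kL+kd)\subseteq Ball(R)$, and the last satisfies $G_0$. Going backward, (R1) and the guarantee for thinning show that each is reached by the corresponding family in step 2.

**Counting the rounds** Fix $G\in\mathcal F_t$, with stored plan $\pi=(\alpha_1,\dots,\alpha_j)$. For any state $T$ satisfying $G$, let $T=T_0,\dots,T_j$ be the run of $\pi$. Put $H_j=G_0$. Given $H_i\subseteq T_i$, the pair $(\alpha_i,T_{i-1})$ is a case of $H_i$. Lemma 1 provides a justified macro $\mu_i$ with

$$H_{i-1}:=H_i/\mu_i\subseteq T_{i-1}.$$

Fix these choices and write $H(T)=H_0$. This subgoal occurs in the restricted tree of $G_0$ at depth at most $Cj$. Apply Lemma 4 to the function $H(\cdot)$, with start $S_0[G]$ and radius $kL$. Call the resulting set $X_G$.

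Consider a round for $G$, $\alpha$, and $S$. The state $\alpha(S)$ satisfies $G$ and lies in $Ball(kL)$. So some $T\in X_G$ between $S_0[G]$ and $\alpha(S)$ has $H(T)\subseteq\alpha(S)$. Then $(\alpha,S)$ is a case of $H(T)$, and a justified macro $\mu$ covers it. Charge the round to $H(T)/\mu$. This subgoal is satisfied by $S$ and occurs in the restricted tree at depth at most $d$.

We have $T\setminus S_0\subseteq\alpha(S)\setminus S_0\subseteq Z$, so $T_i\setminus S_0\subseteq Z$ for every $i$. By (R2), $\emptyset/\mu_i\subseteq T_{i-1}$ and $\emptyset/\mu\subseteq S$. Thus $\mu,\mu_1,\dots,\mu_j$ are $Z$-macros, and $(*)$ applies to the charged subgoal. Since every later round starts from an unreached state, this subgoal is never charged again while $\mathcal F_{t+1}$ is built.

The number of rounds for $\mathcal F_{t+1}$ is therefore at most

$$\min\big\{N,\ |\mathcal F_t|\,(w+1)^{kL}(B+1)^C\big\}.$$

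The number of tests is at most this number plus $M|\mathcal F_t|$. Each round adds $w^{O(kd)}$ subgoals, and both time bounds follow.

**Correctness** We claim that $\mathcal F_t$ reaches every state of $Ball(k(L-t))$ from which a $t$-step plan achieves $G_0$. This is clear for $t=0$. Suppose that $S\in Ball(k(L-t-1))$ has a $(t+1)$-step plan beginning with $\alpha$. By induction, $\alpha(S)$ satisfies some $G\in\mathcal F_t$. So $S$ satisfies $G/\alpha$, and the loop for $G$ and $\alpha$ ends only when $S$ is reached.

In particular, $S_0$ satisfies a member of $\mathcal F_L$. The planner returns the plan stored with that member. □

### 6.2 The Limit of the Comparison

For $C\ge2$, Theorem 3 counts nodes deeper than the first solution in the restricted tree. Some extra depth is unavoidable. Let $N_0$ count only the nodes down to the depth of the shallowest solution.

**Theorem 4** *Unless FPT = W[1], there is no deterministic planner and computable $f$ such that every solvable problem is solved in time $f(L)\,(N_0+M+n)^{O(1)}$, where $N_0$ is taken for the best selection with cost increase at most 2. This holds for $k=3$ and one goal literal, even if the returned plan may have any length.*

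**Proof** We reduce from Partitioned Clique. Given a graph whose vertices are divided into $r$ classes, this problem asks for a clique with one vertex in each class. It is W[1]-complete in $r$ [Pietrzak, 2003].

Number the pairs of classes $1,\dots,p$, and set

$$D_j=r+1+\sum_{i<j}(D_i+2).$$

Introduce the following operators for every vertex $v$ in class $i$, every edge $e=\{u,u'\}$ belonging to pair $j$, and $1\le t\le D_j$.

| operator | preconditions | effects |
|---|---|---|
| pick$(v)$ | free$(i)$ | chosen$(v)$, ¬free$(i)$ |
| enter$(e)$ | stage$(j-1)$, chosen$(u)$, chosen$(u')$ | at$(e,0)$ |
| step$(e,t)$ | at$(e,t-1)$ | at$(e,t)$ |
| begin$(e,t)$ | at$(e,t-1)$ | mid$(e,t)$ |
| end$(e,t)$ | mid$(e,t)$ | at$(e,t)$, ¬mid$(e,t)$ |
| exit$(e)$ | at$(e,D_j)$ | stage$(j)$ |

Initially only *stage*$(0)$ and the *free* variables are true. The goal is *stage*$(p)$. At most one vertex of each class can be picked, so a plan exists exactly when the clique exists. The optimal length is then $L=r+\sum_j(D_j+2)$.

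Suppose that there is a clique, and fix one. Make every effect primary, except those of *step*$(e,t)$ for edges $e$ outside the clique. The optimal plan through the clique is justified.

We check that the cost increase is at most 2. It suffices to treat one-operator plans, since a longer plan can be converted from its last operator to its first, as in the construction of $H(T)$ above. If the goal already holds, use the empty plan. Otherwise the operator has an effect in the goal, and only an unselected *step*$(e,t)$ needs replacing.

- If *mid*$(e,t)$ is false, use (*begin*, *end*).
- If it is true and not in the goal, use *end*.
- If it is true and in the goal, use (*end*, *begin*).

Each replacement achieves the goal and is justified.

Now we bound $N_0$. Every node of the restricted tree has only positive literals, exactly one of which is a *stage*, *at*, or *mid* literal. Consider a path whose first non-clique edge belongs to pair $j$. It cannot arrive at *stage*$(j-1)$ before depth

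$$\sum_{i>j}(D_i+2)+2D_j+2=L+1.$$

So a path of length at most $L$ uses at most one non-clique edge. Once that edge is fixed, each node has at most $2p$ children through *pick* and two others. Hence $N_0\le M(2p+3)^L$.

Both $L$ and $p$ depend only on $r$. Running the supposed planner up to the resulting time bound, and checking its output, decides Partitioned Clique in fixed-parameter time. □

## 7 Conclusions

The worst-case search reduction offered by primary effects is available to a planner that does not know them. Although a good selection is hard even to approximate, its existence bounds the covering numbers of subgoals, and that is enough to obtain asymptotically the same effective branching factor. For admissible selections, the actual search effort can also be matched in the parameterized sense. For cost increase 2 it cannot, unless FPT = W[1].

These results compare backward-chaining planners, under selections that are complete for all initial states. They do not cover heuristics that consult the initial state, and we have not tested the algorithms experimentally. Two questions remain open. The first is whether the factor $M^{O(C)}$ can be removed; the learner of Fink and Yang also depends exponentially on $C$. The second is whether the depth $d$ in Theorem 3 can be reduced to $O(L)$ for every fixed $C$.
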